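\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\cplx}{\mathbf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathop{\mathbf{Prob}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{theorem}{Theorem}[section]

\begin{document}

\begin{frontmatter}

\title{StochaLM on changing data: stability and resistance curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
StochaLM is a token method for distributed optimization that has no stepsize. We ask whether it can be left running while the agents' costs change. Call it stable if its iterates stay bounded whenever the costs change without moving the primal-dual solution. In dimension at least two, we prove that StochaLM is stable if and only if the regularizer is quadratic, the token's walk is reversible, and every agent has expected degree at most two in the random spanning tree associated with the walk. The last condition is known as nonnegative resistance curvature. Handing part of the regularizer to the agents relaxes it by an amount that we determine exactly. When the degree inequalities are strict, the method tracks a moving solution. When the walk violates either of its conditions, the mean-square error grows exponentially on some periodic sequence of least-squares problems fixed in advance. In particular, without sharing the regularizer, independent sampling of $n$ agents is stable only if no probability exceeds $1/(n-2)$, and on a star with three leaves no walk is stable.
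\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Networks that collect data seldom stop doing so while an algorithm runs. A sensor overwrites old measurements, and a robot sees its target from a new angle. In a token method only one agent works at a time, so an agent may hold different data each time the token returns.

Let $n\geq2$ agents sit on the vertices of a connected graph. At round $t$, they would like to solve
\begin{equation}\label{prob:main}
\min_{x\in\reals^p}\ f_0(x)+\sum_{i=1}^n f_i^{(t)}(x),
\end{equation}
where $f_0$ is a strongly convex regularizer known to all, and $f_i^{(t)}$ is the current convex cost of agent $i$. Such problems are common in estimation, control and learning from streams~\cite{dallanese}.

For fixed costs, Almeida and Xavier~\cite{stochalm} proposed StochaLM and proved its convergence on complete graphs. The method has no stepsize. Its designer chooses only the transition matrix $P$ of the token, and a fraction $\epsilon$ of the regularizer to be spread among the agents. If the costs change, the obvious course is to carry on with the latest ones. With no stepsize to reduce, whether this is safe can depend only on the regularizer, $P$ and $\epsilon$. \emph{For which choices is it safe?}

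\paragraph{Original contributions} We answer this question completely. Call StochaLM \emph{stable} if its iterates are almost surely bounded whenever all the problems~\eqref{prob:main} share one primal-dual solution. For $p\geq2$, Theorem~\ref{theo:main} states that it is stable if and only if
\begin{enumerate}
\item[(i)] the regularizer is quadratic;
\item[(ii)] $P$ is reversible; and
\item[(iii)] $d_i\leq 2+\dfrac{2\epsilon}{n(1-\epsilon)}$ for every agent $i$.
\end{enumerate}
Here $d_i$ is the expected degree of $i$ in a random spanning tree, with edges weighted by how often the token crosses them. The $d_i$ average to $2-2/n$, so (iii) leaves little room.

Sufficiency comes from an exact energy identity, which also gives tracking bounds for a moving solution. For necessity, we show that changing costs can make the error vector undergo any element of a certain reflection group. This group is unbounded if (ii) fails. If (ii) holds, it preserves the energy, and it can repeatedly bring the error to an agent violating (iii), where the token's randomness amplifies it. Finally, we show that a linear program over spanning trees gives the critical value of $\epsilon$ for each network.

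\paragraph{Document structure} Section~\ref{sec:algorithm} describes the method and rewrites it as a transport of charges. Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:results} contains the theorems and their proofs, Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusions} concludes.

\section{Algorithm}\label{sec:algorithm}

\subsection{Running StochaLM}

Agent $i$ stores a vector $g_i\in\reals^p$, with $g_i^{(0)}=0$, and the token carries $\sum_i g_i$. At round $t\geq1$, the token is at agent $j=j(t)$, which computes
\begin{equation}\label{eq:sub}
x^{(t)}=\arg\min_x\ f_0(x)+f_j^{(t)}(x)+\sum_{i\neq j}\ip{g_i^{(t-1)}}{x}.
\end{equation}
The other agents keep $g_i^{(t)}=g_i^{(t-1)}$, while agent $j$ selects $g_j^{(t)}$ so that
\begin{equation}\label{eq:opt}
g_j^{(t)}\in\partial f_j^{(t)}\big(x^{(t)}\big),\qquad -\sum_{i=1}^n g_i^{(t)}\in\partial f_0\big(x^{(t)}\big).
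\end{equation}
The token then moves to agent $k$ with probability $P_{jk}$. For fixed costs, this is the method of~\cite{stochalm}.

We let each private cost contain a \emph{share} $a_if_0$ of the regularizer, with $a_i\geq0$. In~\cite{stochalm}, a fraction $1-\epsilon$ of the original regularizer is kept as $f_0$, and each agent receives a fraction $\epsilon/n$. This is the case
\begin{equation}\label{eq:eps}
a_i=\frac{\epsilon}{n(1-\epsilon)}.
\end{equation}

A \emph{solution pair} for round $t$ consists of $x_*^{(t)}\in\reals^p$ and $g_*^{(t)}\in(\reals^p)^n$ with
\[
g_{*,i}^{(t)}\in\partial f_i^{(t)}\big(x_*^{(t)}\big)\ \text{ for all } i,\qquad -\sum_i g_{*,i}^{(t)}\in\partial f_0\big(x_*^{(t)}\big).
\]
Then $x_*^{(t)}$ solves~\eqref{prob:main}.

\subsection{Electrical perspective}\label{sec:electrical}

The method commutes with affine changes of the variable $x$. Whenever $f_0$ is quadratic, we therefore take $f_0=\frac12\|\cdot\|^2$, and we do so in this subsection.

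Let $\delta_1,\ldots,\delta_n$ be the canonical basis of $\reals^n$. For $e\in\reals^p$, let $\delta_ie\in(\reals^p)^n$ have $e$ in block $i$ and zeros elsewhere. Matrices of size $n\times n$ act blockwise. Put
\[
V=\Big\{q\in(\reals^p)^n : \sum_i q_i=0\Big\},\qquad u^{[k]}=\sum_i(\delta_i-\delta_k)u_i\quad\text{for } u\in(\reals^p)^n.
\]
Thus $u^{[k]}$ is the unique element of $V$ that agrees with $u$ outside block $k$.

The errors $e^{(t)}=x^{(t)}-x_*^{(t)}$ and $v^{(t)}=g^{(t)}-g_*^{(t)}$ satisfy $e^{(t)}+\sum_iv_i^{(t)}=0$, by~\eqref{eq:opt}. Think of $v_i$ as a charge held by agent $i$, and of $e$ as a charge held by the token. The total charges at the vertices are
\[
q^{(t)}=v^{(t)}+\delta_{j(t)}e^{(t)}=\big(g^{(t-1)}-g_*^{(t)}\big)^{[j(t)]}.
\]
Solving~\eqref{eq:sub} only divides $q_{j(t)}^{(t)}$ between the agent and the token. If the solution pair does not depend on $t$, then
\begin{equation}\label{eq:transport}
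q^{(t+1)}=q^{(t)}+\big(\delta_{j(t+1)}-\delta_{j(t)}\big)e^{(t)}.
\end{equation}

Suppose now that $P$ is irreducible, with stationary law $\pi$, and \emph{reversible}, meaning that the conductances $c_{ik}=\pi_iP_{ik}$ are symmetric. Let $\Lap=\mathrm{diag}(\pi)(I-P)$, with pseudoinverse $\Lap^\dagger$, and define
\[
W(q)=\ip{q}{\Lap^\dagger q},\qquad R_{ik}=(\delta_i-\delta_k)^\top\Lap^\dagger(\delta_i-\delta_k),\qquad d_i=\sum_kc_{ik}R_{ik}.
\]
The energy $W$ is positive definite on $V$, and $R_{ik}$ is the effective resistance. Draw a spanning tree with probability proportional to the product of its conductances. By Kirchhoff's theorem, it contains the edge $\{i,k\}$ with probability $c_{ik}R_{ik}$~\cite[Chapter~4]{lyonsperes}. Hence $d_i$ is the expected degree of $i$. The number $1-d_i/2$ is the \emph{resistance curvature} at $i$~\cite{dl}. We call
\[
\kappa_i=2+2a_i-d_i
\]
the \emph{margin} of agent $i$.

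\section{Related work}\label{sec:related}

\subsection{Fixed costs}

StochaLM is a dual block coordinate ascent method. With a quadratic regularizer and indicator costs, it is Dykstra's algorithm~\cite{boyle}. Essentially cyclic orders are treated in~\cite{tseng}, and independent sampling in~\cite{sdca}. Sun, Sun, Xu and Yin~\cite{mcbcd} analyze block gradient steps in Markov order, including a token version of dual ascent, and they do not need reversibility. Other token methods are studied in~\cite{walkman,hendrikx,even}.

All these works keep the costs fixed. The analyses of dual ascent rest on the monotone improvement of one dual function, which is lost when that function changes at every round.

\subsection{Time-varying optimization}

Simonetto~\cite{simonetto} bounds the tracking error of iterations of averaged operators in terms of the drift of their fixed points. Bastianello, Madden, Carli and Dall'Anese~\cite{bastianello} allow random coordinate updates, which must be independent over time, for operators that are componentwise contractive or averaged. Synchronous decentralized ADMM is covered by~\cite{ling,maros}. These results give sufficient conditions, and none applies to a token moving along a Markov chain. To our knowledge, neither tracking bounds nor a stability criterion were known for StochaLM.

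\subsection{Resistance curvature and borrowed tools}

Resistance curvature is due to Devriendt and Lambiotte~\cite{dl}. Devriendt~\cite{devriendt} calls a graph \emph{resistance nonnegative} if some positive edge weights make the curvature nonnegative everywhere. He characterizes these graphs through the spanning tree polytope, and shows that they include all Hamiltonian graphs. Guo, Sun and Yang~\cite{guo} recognize them in polynomial time. We know of no earlier result in which this curvature is the exact stability threshold of an algorithm.

Several of our tools are classical. The energy $W$ is a discrete form of the $H^{-1}$ norm used for nonlinear diffusions~\cite{brezis}. Turning a vector by many nearby projections goes back to von Neumann, and it underlies the divergent products of projections in~\cite{kopecka}. The link between invariant forms of reflection groups and symmetrizable Cartan matrices appears in~\cite{vinberg}. The trace argument in Theorem~\ref{theo:group} is Burnside's.

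\section{Convergence results}\label{sec:results}

The following assumptions are in force throughout.

\paragraph{Assumption 1} The $j(t)$ form an irreducible Markov chain with transition matrix $P$, started at an arbitrary fixed agent.

\medskip
Self-loops and periodicity are allowed. Let $H_{ik}$ be the expected time to reach $k$ from $i$, with $H_{ii}=0$, and let $H=\max_{i,k}H_{ik}$.

\paragraph{Assumption 2} The function $f_0:\reals^p\to\reals$ is strongly convex, and each $f_i^{(t)}-a_if_0$ is proper, closed and convex.

\medskip
Thus $x^{(t)}$ is unique and~\eqref{eq:opt} has a solution, which is unique if $f_0$ is differentiable. We call the sequence of costs a \emph{stream}, and any sequence satisfying~\eqref{eq:sub}--\eqref{eq:opt} a \emph{run}.

\paragraph{Assumption 3} The costs of round $t$, and any choice made in~\eqref{eq:opt}, are functions of $j(1),\ldots,j(t)$. There is a deterministic sequence of solution pairs.

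\medskip
A stream is \emph{consistent} if one pair $(x_*,g_*)$ serves for all rounds. StochaLM, with given $f_0$, $(a_i)$ and $P$, is \emph{stable} if $x^{(t)}$ is bounded with probability one in every run on every consistent stream.

We first prove that nonnegative margins give stability.

\begin{theorem}\label{theo:bounded}
Let $f_0=\frac12\|\cdot\|^2$, let $P$ be reversible, and let $\kappa_i\geq0$ for all $i$. On every consistent stream,
\[
\Prob\Big(\sup_t\|x^{(t)}-x_*\|^2> s\Big)\leq W\big(q^{(1)}\big)/s\qquad\text{for all } s>0.
\]
If all the $\kappa_i$ are positive, then $x^{(t)}\to x_*$ with probability one.
\end{theorem}

\begin{proof}
Take $q\in V$ and $e\in\reals^p$, and put $\phi=\Lap^\dagger q$, so that $\Lap\phi=q$. We have
\begin{equation}\label{eq:expand}
W\big(q+(\delta_k-\delta_j)e\big)=W(q)+2\ip{e}{\phi_k-\phi_j}+R_{jk}\|e\|^2.
\end{equation}
Since $\sum_kP_{jk}(\phi_k-\phi_j)=-q_j/\pi_j$ and $\sum_kP_{jk}R_{jk}=d_j/\pi_j$, this gives the energy identity
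\begin{equation}\label{eq:identity}
\sum_kP_{jk}W\big(q+(\delta_k-\delta_j)e\big)=W(q)-\frac{2\ip{e}{q_j}-d_j\|e\|^2}{\pi_j}.
\end{equation}
Apply it at round $t$, where $j=j(t)$ and $q_j=e+v_j$. The cost $f_j^{(t)}$ is $a_j$-strongly convex, so $\ip{e}{v_j}\geq a_j\|e\|^2$. Therefore
\begin{equation}\label{eq:dissipation}
2\ip{e}{q_j}-d_j\|e\|^2=2\big(\ip{e}{v_j}-a_j\|e\|^2\big)+\kappa_j\|e\|^2\geq\kappa_j\|e\|^2.
\end{equation}
By~\eqref{eq:transport}, $W(q^{(t)})$ is a nonnegative supermartingale.

Next, $\ip{e}{q_j}\geq\|e\|^2$ and $q_j=(\Lap\phi)_j$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:eW}
\|e\|^2\leq\|q_j\|^2\leq\Lap_{jj}W(q)\leq W(q).
\end{equation}
The first claim now follows from the maximal inequality for nonnegative supermartingales. If the margins are positive, summing~\eqref{eq:identity} and~\eqref{eq:dissipation} over $t$ gives $\E\sum_t\|e^{(t)}\|^2<\infty$, which proves the second.
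\end{proof}

The same identity controls the error when the solution moves. Write $\Delta_t=\|g_*^{(t+1)}-g_*^{(t)}\|$, with the Euclidean norm of $(\reals^p)^n$.

\begin{theorem}\label{theo:tracking}
Let $f_0=\frac12\|\cdot\|^2$, let $P$ be reversible, and let $\kappa_i>0$ for all $i$. On every stream,
\[
\sum_{t=1}^T\E\|e^{(t)}\|^2\leq2nH\max_i\frac{\pi_i}{\kappa_i}\,\Big(\|g_*^{(1)}\|+\sum_{t<T}\Delta_t\Big)^2.
\]
Suppose also that all the costs have $L$-Lipschitz gradients, $L>0$. Put $\Lambda=L\max_i\max\{1/2,a_i/\kappa_i\}$ and $\tau=H(1+2n\Lambda)$. Then
\[
\big(\E\|e^{(t)}\|^2\big)^{1/2}\leq\sqrt{\tau/\Lambda}\,\Big((1-1/\tau)^{(t-1)/2}\|g_*^{(1)}\|+2\tau\sup_s\Delta_s\Big).
\]
\end{theorem}

\begin{proof}
The commute-time identity $R_{ik}=H_{ik}+H_{ki}$~\cite[Chapter~2]{lyonsperes} and the triangle inequality for $\sqrt W$ give $W(u^{[k]})\leq2nH\|u\|^2$. With $j=j(t)$ and $k=j(t+1)$, we have
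\begin{equation}\label{eq:drift}
q^{(t+1)}=\big(v^{(t)}\big)^{[k]}-\big(g_*^{(t+1)}-g_*^{(t)}\big)^{[k]},\qquad \big(v^{(t)}\big)^{[k]}=q^{(t)}+(\delta_k-\delta_j)e^{(t)}.
\end{equation}
Let $\omega_t^2=\E W(q^{(t)})$, and let $D_t$ be the expectation of the fraction in~\eqref{eq:identity} at round $t$. Then $0\leq D_t\leq\omega_t^2$, and Minkowski's inequality gives
\[
\omega_{t+1}\leq(\omega_t^2-D_t)^{1/2}+\sqrt{2nH}\,\Delta_t.
\]
Hence $(\omega_t^2+\sum_{s<t}D_s)^{1/2}$ grows by at most $\sqrt{2nH}\,\Delta_t$ from round $t$ to round $t+1$. It starts at $\omega_1\leq\sqrt{2nH}\,\|g_*^{(1)}\|$, and its square at round $T$ is at least $\sum_{s\leq T}D_s$. The first bound follows from~\eqref{eq:dissipation}.

For the second, define $U_k(q)=W(q)+\Lambda^{-1}\sum_iH_{ki}\|q_i\|^2$. It satisfies $U_k(u^{[k]})\leq(\tau/\Lambda)\|u\|^2$. Cocoercivity of the gradient and the equality in~\eqref{eq:dissipation} give
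\[
\|v_j\|^2\leq L\ip{e}{v_j}\leq\Lambda\big(2\ip{e}{q_j}-d_j\|e\|^2\big).
\]
The mean return time to $j$ is $1/\pi_j$, so $\sum_kP_{jk}H_{ki}=H_{ji}-1+\mathbf 1_{\{i=j\}}/\pi_j$. Combining these facts with~\eqref{eq:identity},
\[
\sum_kP_{jk}U_k\big(v^{[k]}\big)\leq U_j\big(v^{[j]}\big)-\|v\|^2/\Lambda\leq(1-1/\tau)\,U_j\big(v^{[j]}\big).
\]
By~\eqref{eq:drift}, the numbers $\bar\omega_t=(\E U_{j(t)}(q^{(t)}))^{1/2}$ satisfy
\[
\bar\omega_{t+1}\leq\sqrt{1-1/\tau}\;\bar\omega_t+\sqrt{\tau/\Lambda}\,\Delta_t,\qquad \bar\omega_1\leq\sqrt{\tau/\Lambda}\,\|g_*^{(1)}\|.
\]
Iterate this recursion and use~\eqref{eq:eW}.
\end{proof}

We turn to necessity. The constructions for quadratic $f_0$ take place in a plane, and any further coordinates stay at zero. So let $p=2$ and identify $\reals^2$ with $\cplx$, with imaginary unit $\ii$. Then $V$ is the space of zero-sum vectors in $\cplx^n$. Let $V_\reals$ consist of its real vectors.

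When the token leaves $j$, it goes to $k\neq j$ with probability $\tilde P_{jk}=P_{jk}/(1-P_{jj})$. Put $\tilde P_{jj}=0$ and
\[
r_j=\delta_j-\sum_k\tilde P_{jk}\delta_k,\qquad N_jq=q_jr_j,\qquad S_j(\alpha)=I+(\mathrm e^{\ii\alpha}-1)N_j.
\]
Since $N_j^2=N_j$, we have $S_j(\alpha)=\exp(\ii\alpha N_j)$. This map turns the charge of agent $j$ by the angle $\alpha$, and passes the difference to its neighbours. Let $G$ be the group generated by all the $S_j(\alpha)$. Let $G_0$ be the subgroup generated by the real reflections $s_j=S_j(\pi)=I-2N_j$.

\begin{theorem}\label{theo:group}
\emph{(a)} The products of the $N_j$ span $\mathrm{End}(V)$, and so does $G_0$.

\emph{(b)} If $P$ is not reversible, some element of $G_0$ has spectral radius greater than one.

\emph{(c)} If $P$ is reversible, $G$ is a dense subgroup of the unitary group of $(V,W)$.
\end{theorem}

\begin{proof}
(a) Take a path $k=k_0,k_1,\ldots,k_m=j$ of the chain $\tilde P$. The product $N_{k_m}\cdots N_{k_0}$ is a nonzero multiple of the map $q\mapsto q_kr_j$. The $r_j$ span $V$, since they are the rows of $I-\tilde P$, which has rank $n-1$. So these maps span $\mathrm{End}(V)$. The span of $G_0$ is an algebra containing every $N_j$, and the claim follows.

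(b) Suppose that all spectral radii in $G_0$ are at most one, so that $|\mathrm{tr}\,w|\leq n-1$ on $G_0$. By (a), there is a basis $(w_l)$ of $\mathrm{End}(V)$ inside $G_0$. The numbers $\mathrm{tr}(ww_l)$ are linear coordinates for $w$, so $G_0$ is bounded. Its closure is a compact group, and thus preserves an inner product $B$ on $V_\reals$.

The two eigenspaces of $s_j$, namely $\reals r_j$ and $\{q:q_j=0\}$, are $B$-orthogonal. Hence $B(r_j,q)=\lambda_jq_j$, with $\lambda_j=B(r_j,r_j)>0$. For $j\neq k$, the symmetry $B(r_j,r_k)=B(r_k,r_j)$ reads $\lambda_j\tilde P_{kj}=\lambda_k\tilde P_{jk}$. This is detailed balance for $P$, with weights $1/(\lambda_j(1-P_{jj}))$.

(c) Reversibility gives $\Lap\delta_j=\pi_j(1-P_{jj})r_j$. So the $W$-orthogonal complement of $r_j$ is $\{q:q_j=0\}$. It follows that $N_j$ is an orthogonal projector and $S_j(\alpha)$ is unitary.

Let $\mathfrak g$ be the Lie algebra of the closure of $G$. Its complexification $\mathfrak g_\cplx=\mathfrak g\oplus\ii\mathfrak g$ contains every $N_j$. For any $X\in\mathfrak g_\cplx$,
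\[
2N_jX=[N_j,X]+[N_j,[N_j,X]]+2N_jXN_j.
\]
The last term is a multiple of $N_j$, because $N_j$ has rank one. Hence $N_jX\in\mathfrak g_\cplx$, and (a) gives $\mathfrak g_\cplx=\mathrm{End}(V)$. The closure of $G$ therefore has the dimension of the unitary group. The latter is connected, so the two coincide.
\end{proof}

Changing costs can make the charges follow any element of $G$. This leads to divergence.

\begin{theorem}\label{theo:pathwise}
Let $p\geq2$ and $f_0=\frac12\|\cdot\|^2$. Suppose that $P$ is not reversible, or that it is reversible with $\kappa_j<0$ for some $j$. Then there is a consistent stream on which $x^{(t)}$ is unbounded with probability one.
\end{theorem}

\begin{proof}
Take $x_*=0$ and any nonzero $g_*\in V$, so that $q^{(1)}=-g_*$. Let $b_i=1/(1+a_i)$. We use the costs
\[
f_i^{(t)}(x)=\tfrac{a_i}{2}\|x\|^2+\ip{g_{*,i}}{x}+\iota_Z(x),
\]
where $\iota_Z$ is the indicator of a real subspace $Z$ of the plane that depends on $i$ and $t$. Any such stream is consistent. Solving~\eqref{eq:sub} gives $e=b_j\Pi_Zq_j$, where $\Pi_Z$ is the orthogonal projector onto $Z$. An agent with $Z=\{0\}$ is \emph{idle}, and its rounds do not change $q$.

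\emph{Moves.} For $|\theta|<\pi/2$, the \emph{move} $(j,\theta)$ gives agent $j$ the subspace spanned by $(\sin\theta-\ii\cos\theta)q_j$, and keeps the others idle. It ends when the token next leaves $j$. Self-loops do not change $q$, so by~\eqref{eq:transport} its effect is
\begin{equation}\label{eq:move}
q\mapsto q+\beta q_j(\delta_K-\delta_j),\qquad\beta=b_j\sin\theta\,(\sin\theta-\ii\cos\theta).
\end{equation}
The exit $K$ has law $\tilde P_{j\cdot}$ and is independent of the earlier moves. Note that $\mathrm{Re}\,\beta=(1+a_j)|\beta|^2$ and $0<|1-\beta|\leq1$. The map~\eqref{eq:move} is invertible, so $q$ never vanishes.

Repeat the move $M$ times, with $\theta=\alpha/(b_jM)$. The result is
\[
q+\sum_{m=0}^{M-1}\beta(1-\beta)^mq_j(\delta_{K_m}-\delta_j),
\]
with independent exits $K_m$. Its mean is $q+((1-\beta)^M-1)q_jr_j$. As $M\to\infty$, this tends to $S_j(\alpha)q$, because $\beta=-\ii\alpha/M+O(M^{-2})$. Its variance is at most $M|\beta|^2|q_j|^2\to0$. Concatenating such lists gives the following \emph{steering property}: for all $w\in G$, $q\in V$ and $\eta>0$, some finite list of moves takes $q$ to within $\eta$ of $wq$ with probability at least $1-\eta$.

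\emph{The nonreversible case.} By Theorem~\ref{theo:group}(a), the orbit of any $q\neq0$ spans $V$. If this orbit were bounded, then $G$ would be bounded, contradicting Theorem~\ref{theo:group}(b). So in stage $m=1,2,\ldots$ we can steer the charges so that $\max_i|q_i|\geq m$ with probability at least $1-2^{-m}$. We end the stage with the move $(i,\pi/4)$ at an agent of largest charge, which produces $|x^{(t)}|=b_i|q_i|/\sqrt2$. The Borel--Cantelli lemma concludes this case.

\emph{The case $\kappa_j<0$.} Fix $z\in V_\reals$ with $W(z)=1$ and $z_j\neq0$, and let $\phi=\Lap^\dagger z$. Since $z$ and $\phi$ are real, \eqref{eq:expand} shows that the move $(j,\theta)$ takes $z$ to a vector of energy $1+|\beta|^2Y_K$, where
\[
Y_k=2(1+a_j)z_j(\phi_k-\phi_j)+R_{jk}z_j^2.
\]
These numbers do not depend on $\theta$. The computation leading to~\eqref{eq:identity} gives
\[
\E Y_K=\frac{-\kappa_jz_j^2}{\pi_j(1-P_{jj})}>0.
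\]
Fix $\theta>0$ so small that $\E\log(1+|\beta|^2Y_K)>0$.

Suppose that stage $m$ starts from $q$. By Theorem~\ref{theo:group}(c), we can steer to a vector $q'$ such that
\[
\big\|q'/\sqrt{W(q)}-z\big\|\leq2^{-m}
\]
with probability at least $1-2^{-m}$. We end the stage with the move $(j,\theta)$, and call its exit $K_m$. Almost surely, only finitely many steerings fail. So stage $m$ changes $\log W$ by $\log(1+|\beta|^2Y_{K_m})+o(1)$. The $K_m$ are independent and identically distributed, and the strong law of large numbers gives $W\to\infty$ along the stages. For large $m$, the last move of stage $m$ produces
\[
|x^{(t)}|=|\beta q'_j|\geq|\beta|\,\big(|z_j|-2^{-m}\big)\sqrt{W(q)},
\]
which tends to infinity.
\end{proof}

That stream uses hard constraints and reacts to the token's path. Neither feature is needed for divergence in mean square.

\begin{theorem}\label{theo:periodic}
Under the hypotheses of Theorem~\ref{theo:pathwise}, there are a starting agent and a deterministic, periodic, consistent stream of strongly convex quadratic costs such that
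\[
\limsup_{t\to\infty}\big(\E\|x^{(t)}-x_*\|^2\big)^{1/t}>1.
\]
\end{theorem}

\begin{proof}
Again take $x_*=0$, $g_*\in V$ and $b_i=1/(1+a_i)$. Consider a cost $\ip{g_{*,i}}{x}+\frac12\ip{x}{Qx}$ with $Q\succ a_iI$. Up to a constant, it is $a_if_0$ plus a least-squares cost. It produces $e=Jq_i$, with \emph{gain} $J=(I+Q)^{-1}$. Every symmetric $J$ with $0\prec J\prec b_iI$ arises in this way.

A \emph{schedule} of length $T$ is a deterministic list of gains $0\preceq J_i^{(t)}\preceq b_iI$, for $t\leq T$. By~\eqref{eq:transport}, it gives $q^{(T+1)}=Aq^{(1)}$ for a random real-linear map $A$. Let $\mathcal S$ be the span of the matrices $qq^\top$, with $q\in V$ viewed as a vector in $\reals^{2n}$. For $X\in\mathcal S$, put
\[
\Phi_{ki}(X)=\E\big[AXA^\top\mathbf 1_{\{j(T+1)=k\}}\mid j(1)=i\big],\qquad\Phi_i=\sum_k\Phi_{ki}.
\]
The operator $\mathcal M=(\Phi_{ki})$ on $\mathcal S^n$ propagates second moments through the schedule.

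Call a linear map $\Phi$ on $\mathcal S$ \emph{attainable} if, along some sequence of schedules, $\Phi_i\to\Phi$ for every $i$. The $\Phi_{ki}$ stay bounded along that sequence, because $0\preceq\Phi_{ki}(X)\preceq\Phi_i(X)$ for $X\succeq0$. By the Markov property, concatenating two schedules gives $\Phi_i=\sum_k\Phi''_k\Phi'_{ki}$. Hence compositions of attainable maps are attainable. So are their limits.

\emph{Step 1: it suffices to find an attainable $\Phi$ with spectral radius $\rho(\Phi)>1$.} Pass to a subsequence of schedules along which $\mathcal M\to\mathcal M_\infty$. The surjection $\sigma(X_1,\ldots,X_n)=\sum_iX_i$ satisfies $\sigma\mathcal M_\infty=\Phi\sigma$, so $\rho(\mathcal M_\infty)\geq\rho(\Phi)>1$. By continuity of the spectral radius, some schedule has $\rho(\mathcal M)>1$. This remains true after a small perturbation that makes $0\prec J_i^{(t)}\prec b_iI$. Repeat the perturbed schedule periodically.

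The space $\mathcal S^n$ is spanned by tuples with a single nonzero entry, of the form $qq^\top$. So, for some starting agent and some $q^{(1)}=-g_*$,
\[
\limsup_m\big(\E\|q^{(mT+1)}\|^2\big)^{1/m}>1.
\]
The theorem then follows from $\|q^{(t+1)}-q^{(t)}\|\leq\sqrt2\,\|e^{(t)}\|$.

\emph{Step 2: some attainable maps.} Let $\Pi$ be an orthogonal projector of the plane. Give agent $j$ the gain $b_j\Pi$, and the others the gain zero, for $T$ rounds. As $T\to\infty$, the map $A$ converges boundedly and almost surely to
\[
A_{j,\Pi}:q\mapsto q+(\nu-\delta_j)\Pi q_j,\qquad\nu=\sum_{m\geq0}b_j(1-b_j)^m\delta_{K_m},
\]
where the $K_m$ are the successive exits from $j$. The law of $\nu$ does not depend on the starting agent, and $\E\nu=\delta_j-r_j$. Thus $X\mapsto\E[A_{j,\Pi}XA_{j,\Pi}^\top]$ is attainable. For $\Pi=I$, call this map $\mathcal D_j$.

Next, let $\Pi_m$ project onto the normal of the line $\reals\mathrm e^{\ii\pi m/M}$. Apply independent maps $A_{j,\Pi_0},\ldots,A_{j,\Pi_M}$, in this order. After the first, $q_j$ is real. Each of the other $M$ maps multiplies $q_j$ by $\cos(\pi/M)\mathrm e^{\ii\pi/M}$, and sends away a charge of size at most $|q_j|\pi/M$. Together they multiply $q_j$ by $-\cos^M(\pi/M)\to-1$, and they contribute a variance of order $1/M$. So the whole product converges in mean square to $s_jA_{j,\Pi_0}$, which acts on $V_\reals$ as $s_j$.

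Let $\mathcal S_\reals$ be the span of the $qq^\top$ with $q\in V_\reals$, regarded as $n\times n$ matrices. We have shown that each conjugation $\mathcal C_w(X)=wXw^\top$, with $w\in G_0$, is the restriction to $\mathcal S_\reals$ of an attainable map. The space $\mathcal S_\reals$ is also invariant under $\mathcal D_j$. It is therefore enough to find a composition of these maps whose spectral radius on $\mathcal S_\reals$ exceeds one.

\emph{Step 3: growth.} If $P$ is not reversible, take $w$ from Theorem~\ref{theo:group}(b). Then $\rho(\mathcal C_w)=\rho(w)^2>1$.

Otherwise, let $\kappa_j<0$. Extend $W$ linearly to $\mathcal S_\reals$ by $W(qq^\top)=W(q)$. Every $\mathcal C_w$ preserves $W$. In the schedules that define $\mathcal D_j$, we have $e=b_jq_j$ at agent $j$ and $e=0$ elsewhere. By~\eqref{eq:identity}, no round lowers the expected energy, and the first visit to $j$ raises it by $\gamma q_j^2$, where $\gamma=-\kappa_jb_j^2/\pi_j>0$. Hence, for $X\succeq0$,
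\[
W(\mathcal D_jX)\geq W(X)+\gamma X_{jj},\qquad\text{and}\qquad\mathcal D_jX=X\ \text{ if } X_{jj}=0.
\]
By Theorem~\ref{theo:group}(a), there are $w_1,\ldots,w_m\in G_0$ such that the functionals $q\mapsto(w_lq)_j$ span the dual of $V_\reals$. Let $\Phi$ be the composition of the $m$ maps $\mathcal C_{w_l}^{-1}\mathcal D_j\mathcal C_{w_l}$.

Suppose that $X\succeq0$ and $W(\Phi X)=W(X)$. Then each factor in turn fixes $X$, and $(w_lXw_l^\top)_{jj}=0$ for every $l$. This forces $X=0$. By compactness, there is $c>0$ with $W(\Phi X)\geq(1+c)W(X)$ for all $X\succeq0$ in $\mathcal S_\reals$. Since $\Phi$ preserves this cone, $\rho(\Phi)\geq1+c$.
\end{proof}

It remains to examine the regularizer.

\begin{theorem}\label{theo:regularizer}
Let $p\geq2$, and suppose that $f_0$ is not quadratic. For every $P$ and all shares $a_i$, there are a consistent stream and a run in which $x^{(t)}$ is unbounded with probability one.
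\end{theorem}

\begin{proof}
Let $\Gamma=\nabla f_0^*$ be the gradient of the convex conjugate of $f_0$. By Assumption~2, $\Gamma$ is continuous on $\reals^p$, and its fibres $\Gamma^{-1}(x)=\partial f_0(x)$ are nonempty and bounded. For $u\in\reals^p$, put $\psi_u=\ip{\Gamma(\cdot)}{u}$.

\emph{Step 1: some $\psi_u$ is not quasiconcave.} Suppose that all of them are. Since $\psi_{-u}=-\psi_u$, they are also quasiconvex. For $u\neq0$, each set $\{\psi_u>c\}$ is then nonempty, open and convex, with a nonempty convex complement. It is thus an open half-space. These half-spaces are nested, so $\psi_u$ is a continuous function of a single linear form.

The linear forms obtained for the $p$ coordinate vectors $u$ are independent, because $\Gamma$ has bounded fibres. Using them as coordinates, we can write $\Gamma=(m_1(\xi_1),\ldots,m_p(\xi_p))$ with nonconstant $m_l$. The choice $u=(1,\ldots,1)$ gives
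\[
\sum_lm_l(\xi_l)=m\Big(\sum_lc_l\xi_l\Big)
\]
for a continuous function $m$, where necessarily all $c_l\neq0$. As $p\geq2$, this implies $m(s+s')+m(0)=m(s)+m(s')$. So $m$ and all the $m_l$ are affine. Then $\Gamma$ is an invertible affine map and $f_0$ is quadratic, a contradiction.

\emph{Step 2: a cycle.} By Step 1, there are $u\neq0$, and a point $\eta_*$ inside a segment, such that $\psi_u$ is larger at both endpoints than at $\eta_*$. Put $x_*=\Gamma(\eta_*)$. The open set
\[
\Omega=\big\{h:\ip{\Gamma(\eta_*+h)-x_*}{u}>0\big\}
\]
contains two vectors pointing in opposite directions. Perturb one of them so that the ratio of their lengths is rational. Suitable numbers of copies of the two then sum to zero. Perturbing one copy, we obtain $h_1,\ldots,h_M\in\Omega$ with $\sum_lh_l=-\lambda u$ for some $\lambda>0$.

\emph{Step 3: the stream.} For a large constant $C$, let $g_{*,1}=-Cu$ and $g_{*,2}=Cu-\eta_*$, and let the other $g_{*,i}$ be zero. An idle agent has cost $a_if_0+\iota_{\{x_*\}}$, and selects its subgradient so that $-\sum_ig_i=\eta_*$. Agents $2,\ldots,n$ are always idle. Agent 1 is idle until the token first arrives from another agent. It changes its cost only at such arrivals, and it repeats its output on self-loops.

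At an arrival, write $y=g_1-g_{*,1}$. Call $h\in\Omega$ \emph{available} if $x=\Gamma(\eta_*+h)$ satisfies
\[
\ip{x-x_*}{y-(1+a_1)h}\geq0.
\]
In that case, put $\zeta_*=g_{*,1}-a_1\eta_*$ and $\zeta=g_1-h-a_1(\eta_*+h)$, and give agent 1 the cost
\[
a_1f_0+\max\big\{\ip{\zeta_*}{\,\cdot-x},\ \ip{\zeta}{\,\cdot-x}\big\}.
\]
Availability says that $\ip{x-x_*}{\zeta-\zeta_*}\geq0$, so the first affine piece is active at $x_*$. Both pieces are active at $x$. The cost therefore has the subgradient $g_{*,1}$ at $x_*$, and the subgradient $g_1-h$ at $x$. The first fact makes the stream consistent. The second shows that $x^{(t)}=x$, with $y$ replaced by $y-h$, satisfies~\eqref{eq:sub}--\eqref{eq:opt}.

Fix any $y_0$ and any finite list of elements of $\Omega$. By the definition of $\Omega$, they are successively available from $y=y_0+su$ for all large $s$. Initially $y$ is $Cu$ or $Cu-\eta_*$, so the list $h_1,\ldots,h_M$ is available if $C$ is large. Using this list adds $\lambda u$ to $y$, so it can be repeated indefinitely.

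For each $k=1,2,\ldots$, choose $h'_k$ with $\Gamma(\eta_*+h'_k)=x_*+ku$; it lies in $\Omega$. Repeat the list until the longer list $h'_k,h_1,\ldots,h_M$ is available, use the longer list once, and go on to $k+1$. The token arrives at agent 1 infinitely often, so $x^{(t)}$ takes all the values $x_*+ku$.
\end{proof}

We can now state the characterization.

\begin{theorem}\label{theo:main}
Let $p\geq2$. StochaLM is stable if and only if $f_0$ is quadratic, $P$ is reversible, and $d_i\leq2+2a_i$ for all $i$. With no shares, the last condition says that the resistance curvature is nonnegative at every agent.
\end{theorem}

\begin{proof}
Theorem~\ref{theo:bounded} gives sufficiency. Theorems~\ref{theo:pathwise} and~\ref{theo:regularizer} give necessity.
\end{proof}

The restriction on $p$ is needed. If $p=1$ and $f_0$ is quadratic, then $e$ lies between $0$ and $q_j$. By~\eqref{eq:transport}, $\sum_i|q_i|$ never increases, whatever the walk.

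Our last result concerns the choice of a walk on a given graph $\mathcal G$. Let $D(\mathcal G)$ be the minimum, over all probability distributions on the spanning trees of $\mathcal G$, of the largest expected degree. This is the value of a linear program.

\begin{theorem}\label{theo:network}
Let $p\geq2$, let $f_0$ be quadratic, and let $a_i=a$ for all $i$. If $D(\mathcal G)>2+2a$, no walk on $\mathcal G$ is stable. If $D(\mathcal G)<2+2a$, there is a stable walk that is symmetric, is aperiodic, uses every edge, and has positive margins. For $a=0$, a stable walk using every edge exists if and only if $\mathcal G$ is resistance nonnegative.
\end{theorem}

\begin{proof}
The $d_i$ of a reversible walk are the expected degrees of a random spanning tree. So $\max_id_i\geq D(\mathcal G)$, and the first claim follows from Theorem~\ref{theo:main}.

For the second, mix an optimal distribution with a small multiple of the uniform one. Every spanning tree now has positive probability, and all expected degrees are still below $2+2a$. By~\cite[Theorem~2.10]{devriendt}, the edge marginals of any distribution with full support equal $c_{ik}R_{ik}$ for some positive edge weights $c$. Scaling the weights does not change these products, so we may assume that $\sum_{k\neq i}c_{ik}<1$ for all $i$. Set $P_{ik}=c_{ik}$ for $k\neq i$, and put the remaining mass on the diagonal.

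The same passage between weights and walks, with Theorem~\ref{theo:main}, proves the last claim.
\end{proof}

For the shares~\eqref{eq:eps} and a network with $D(\mathcal G)\geq2$, the critical fraction is therefore
\[
\epsilon_c=\frac{n\,(D(\mathcal G)-2)}{2+n\,(D(\mathcal G)-2)}.
\]

\section{Numerical examples}\label{sec:examples}

The values below are computed in closed form; no simulations are involved. We take $f_0=\frac12\|\cdot\|^2$, and $\epsilon=0$ unless stated otherwise.

\paragraph{Rings} Every spanning tree of a ring is a path, so every reversible walk on it is stable. A walk with any net circulation is unstable, for every $\epsilon$. This includes a token that follows a Hamiltonian cycle with $n\geq3$.

For an explicit instance, let the token visit $1,2,3,1,2,3,\ldots$, and work in $\cplx$. Put $w=(-1+\ii\sqrt{13})/4$. Then $|w|^2=7/8$, and $c=1+w+w^2$ is nonzero and purely imaginary. Let $x_*=-1$ and $g_{*,i}=w^{3-i}/c$. Let $f_i^{(t)}$ be $\ip{g_{*,i}}{\cdot}$ plus the indicator of the line $x_*+\reals w^{-t}$. Since $w^{-t}/c$ is normal to this line, \eqref{eq:opt} is satisfied by
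\[
x^{(t)}=x_*+w^{-t},\qquad g_{j(t)}^{(t)}=g_{*,j(t)}-w^{-t}/c.
\]
The solution never moves, and yet $\|x^{(t)}-x_*\|^2=(8/7)^t$.

\paragraph{Independent sampling} If $P_{ik}=\pi_k$, then $R_{ik}=1/\pi_i+1/\pi_k$ for $i\neq k$, and $d_i=1+(n-2)\pi_i$. For $n\geq3$, the method is stable exactly when $\max_i\pi_i\leq1/(n-2)$. With $30$ agents, sampling one of them with probability $1/27$ already destroys stability.

\paragraph{Trees} On a tree, $d_i$ is the degree of $i$, whatever the walk. Only paths are stable at $\epsilon=0$. On a star with three leaves, every walk is unstable for $\epsilon<2/3$, and every walk is stable for $\epsilon\geq2/3$.

\paragraph{Symmetric networks} On a vertex-transitive graph, such as a torus or a hypercube, the simple random walk has $d_i=2-2/n$. All margins equal $2/n$, so Theorem~\ref{theo:tracking} applies.

\paragraph{Elastic net} The experiments of~\cite{stochalm} use an elastic-net regularizer, with $n=30$ and $\epsilon=0.01$. By Theorem~\ref{theo:regularizer}, stability on changing data requires moving the whole $\ell_1$ term into the private costs. Condition (iii) then reads $d_i\leq2+1/1485$, against an average of $29/15$.

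Unequal shares give a remedy on any network. Since $d_i$ is at most the degree $\deg i$ in the graph, the choice $a_i=\max\{0,\frac12\deg i-1\}$ stabilizes every reversible walk. Splitting a given regularizer in these proportions does require one global number, $\sum_ia_i$.

\section{Conclusions}\label{sec:conclusions}

On changing data, StochaLM is stable exactly when its regularizer is quadratic, its walk is reversible, and the resistance curvature at each agent $i$ is at least $-a_i$. With positive margins it also tracks a moving solution, although we have not optimized the constants in those bounds. Which networks admit a stable walk is governed by their spanning trees.

The characterization is a worst-case one. The divergent streams are constructed for the purpose and may be badly conditioned, so they do not show that typical data cause divergence. How the stable region grows when the conditioning of the costs is bounded remains open.

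\begin{thebibliography}{99}

\bibitem{stochalm} I. Almeida, J. Xavier, StochaLM: a Stochastic alternate Linearization Method for distributed optimization, arXiv:2004.11432.

\bibitem{bastianello} N. Bastianello, L. Madden, R. Carli, E. Dall'Anese, A stochastic operator framework for static and online optimization with sub-Weibull errors, arXiv:2105.09884.

\bibitem{boyle} J. P. Boyle, R. L. Dykstra, A method for finding projections onto the intersection of convex sets in Hilbert spaces, in: Advances in Order Restricted Statistical Inference, Springer, 1986.

\bibitem{brezis} H. Brezis, Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations, in: Contributions to Nonlinear Functional Analysis, Academic Press, 1971.

\bibitem{dallanese} E. Dall'Anese, A. Simonetto, S. Becker, L. Madden, Optimization and learning with information streams: time-varying algorithms and applications, arXiv:1910.08123.

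\bibitem{devriendt} K. Devriendt, Graphs with nonnegative resistance curvature, arXiv:2410.07756.

\bibitem{dl} K. Devriendt, R. Lambiotte, Discrete curvature on graphs from the effective resistance, J. Phys. Complex. 3 (2022).

\bibitem{even} M. Even, Stochastic gradient descent under Markovian sampling schemes, ICML 2023, arXiv:2302.14428.

\bibitem{guo} M. Guo, W. Sun, Y. Yang, Resistance curvature: recognition, polyhedral structure, and graph products, arXiv:2608.20778.

\bibitem{hendrikx} H. Hendrikx, A principled framework for the design and analysis of token algorithms, arXiv:2205.15015.

\bibitem{kopecka} E. Kopeck\'a, A. Paszkiewicz, Strange products of projections, Israel J. Math. 219 (2017).

\bibitem{ling} Q. Ling, A. Ribeiro, Decentralized dynamic optimization through the alternating direction method of multipliers, IEEE Trans. Signal Process. 62 (2014).

\bibitem{lyonsperes} R. Lyons, Y. Peres, Probability on Trees and Networks, Cambridge University Press, 2016.

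\bibitem{walkman} X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed, W. Yin, Walkman: a communication-efficient random-walk algorithm for decentralized optimization, IEEE Trans. Signal Process. 68 (2020).

\bibitem{maros} M. Maros, J. Jald\'en, On decentralized tracking with ADMM for problems with time-varying curvature, arXiv:1903.06492.

\bibitem{sdca} S. Shalev-Shwartz, T. Zhang, Stochastic dual coordinate ascent methods for regularized loss minimization, J. Mach. Learn. Res. 14 (2013).

\bibitem{simonetto} A. Simonetto, Time-varying convex optimization via time-varying averaged operators, arXiv:1704.07338.

\bibitem{mcbcd} T. Sun, Y. Sun, Y. Xu, W. Yin, Markov chain block coordinate descent, arXiv:1811.08990.

\bibitem{tseng} P. Tseng, Dual coordinate ascent methods for non-strictly convex minimization, Math. Program. 59 (1993).

\bibitem{vinberg} E. B. Vinberg, Discrete linear groups generated by reflections, Math. USSR Izv. 5 (1971).

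\end{thebibliography}

\end{document}
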